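# Local Solutions Lost in the Ritz–Galerkin Approximation of State-Constrained Parabolic Boundary Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tröltzsch proved $L_2$-convergence of Ritz–Galerkin controls to a regular local solution satisfying a sufficient second order condition. When the control enters nonlinearly, his discrete problem is restricted to an $L_\infty$-ball around the unknown solution. We show that this restriction cannot be removed and that the convergence need not be uniform. For Lagrange elements of any degree $r$ on quasi-uniform meshes of a smooth domain in $\mathbb R^n$, $n\ge2$, we construct two problems with smooth data and one state constraint. For all small $h$, their semidiscrete versions have no local solution in a fixed $L_1$-neighbourhood of such an $L_\infty$-local solution. In the first example, step function controls retain or lose the solution according as the cell measures are large or small compared with $h^{2r}$. In the second, which depends on the element family through two constants, the control bounds are inactive, the multiplier is unique, and the Hessian of the Lagrangian is the identity. For continuous data and a continuous solution, we prove uniform convergence of undiscretized controls under two further assumptions on the multipliers. Each example violates exactly one of them.

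**Key words:** Boundary control, state constraint, Ritz–Galerkin method, two-norm discrepancy, local solution, counterexample

**AMS subject classification:** 49K20, 49K40, 49M25, 65M60

## 1 Introduction

This paper asks whether a nondegenerate local solution of a parabolic control problem is the limit of local solutions of its finite element approximations.

TRÖLTZSCH [12], following ALT [1], considers a regular control $u^o$ satisfying the second order condition of GOLDBERG and TRÖLTZSCH [5]. He adds the constraint $\|u-u^o\|_\infty\le\varepsilon$ to the discrete problem and shows that the resulting solutions $u_h$ tend to $u^o$ in $L_2$. Being bounded, they converge in every $L_q$ with $q<\infty$. The added constraint involves the unknown control, and he suggests replacing it by a trust region in computations. If the convergence held for $q=\infty$, the constraint would become inactive, and $u_h$ would be a local solution of the discrete problem itself.

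Local solutions do persist in several related settings. We mention ROBINSON [10] for finite-dimensional programs, and DONTCHEV and HAGER [4] for ordinary differential equations under independence and smoothness assumptions. For semilinear equations in which the control enters linearly, see CASAS and MATEOS [3] and LUDOVICI, NEITZEL and WOLLNER [8].

The closest negative result known to us is due to WACHSMUTH [13]. He constructs an abstract problem in Hilbert space that satisfies a second order condition, while its linear perturbations have no local minimizers. In our examples the perturbation is the error of a standard finite element method, the Hessian is coercive on the whole space, and the localized discrete problems do have solutions. We know of no earlier example of this kind.

We use the *model problem* (P) of [12] with one state constraint: Minimize

$$\int_\Omega\phi(\xi,w(T))\,d\xi+\int_Q\psi(t,\xi,w)\,d\xi dt+\int_\Sigma\chi(t,\xi,w,u)\,dSdt \tag{1.1}$$

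subject to

$$w_t=\Delta w-w\ \text{ in }Q,\qquad \frac{\partial w}{\partial n}=b(t,\xi,w,u)\ \text{ on }\Sigma,\qquad w(0)=w_o, \tag{1.2}$$

$$u\in U^{ad}=\{u\in L_\infty(\Sigma):u_1\le u\le u_2\},\qquad (\Phi,w(t))_\Omega\le c(t)\ \text{ on }[0,T]. \tag{1.3}$$

Here $\Omega\subset\mathbb R^n$, $n\ge 2$, is a bounded domain with $C^\infty$-boundary $\Gamma$, $Q=(0,T)\times\Omega$, and $\Sigma=(0,T)\times\Gamma$. The functions $w_o,\Phi$ are smooth, while $c$ and $u_1<u_2$ are continuous. The functions $\phi,\psi,\chi,b$ and their $(w,u)$-derivatives up to order two are continuous in all variables, up to the boundary. As in [12], $b$ is bounded and Lipschitz in $(w,u)$ for admissible control values.

Problem $(P_h)$ arises by replacing (1.2) with its semidiscrete Ritz–Galerkin approximation, and $U^{ad}$ with a set $U_h^{ad}$. Unless step functions are mentioned, $U_h^{ad}=U^{ad}$. Problem $(P_h^\varepsilon)$ has the additional constraint

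$$\|u-u^o\|_\infty\le\varepsilon . \tag{1.4}$$

*Local solution* always refers to the $L_\infty$-norm. Every $L_q$-local solution is of this kind, so our nonexistence results cover those as well. The reference control $u^o$ is continuous throughout.

Our results, for Lagrange elements of degree $r$ on quasi-uniform meshes, are as follows.

- In Theorem 1, $u^o=0$, and $b,\chi$ are cubic polynomials in $u$. For small $h$, the only local solution of $(P_h)$ exceeds $3/5$ almost everywhere. For step functions on cells of equal measure, the critical measure is determined up to a factor $4$ and has order $h^{2r}$.
- In Theorem 2, our main result, $u^o=0$ is lost although it lies strictly between the bounds and has a unique multiplier.
- Theorem 3 shows that (1.4) does become inactive if two defects are excluded: a multiplier violating the strict Legendre condition, and an atom at $t=T$ that is free to move. These are the defects of the two examples.

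*Notations:* $\|\cdot\|_q$ is the norm of $L_q(\Sigma)$, and $\|\cdot\|_\infty$ also denotes other supremum norms. The norm of $H^s(\Omega)$ is $\|\cdot\|_{s,\Omega}$. The inner products of $L_2(\Omega)$, $L_2(\Gamma)$, $H^1(\Omega)$ and $L_2(\Sigma)$ are $(\cdot,\cdot)_\Omega$, $(\cdot,\cdot)_\Gamma$, $(\cdot,\cdot)_1$ and $\langle\cdot,\cdot\rangle$. The trace operator is $\tau$, and $\delta_T$ is the Dirac measure at $T$.

## 2 Semigroup form of the problem and known results

Let $A=-\Delta+1$ with homogeneous Neumann condition, and let $S(t)=e^{-tA}$. Denote by $Lz$ the solution of (1.2) with initial value zero and flux $z$, and put $K=\tau L$. The adjoint $K^*$ is $K$ with time reversed.

Fix $p>n+1$. Then $L$ maps $L_p(\Sigma)$ continuously into $C([0,T],C^\vartheta(\bar\Omega))$ for some $\vartheta>0$ [12, Section 2]. By causality, $\|(Kz)(t)\|_\infty^p\le C\int_0^t\|z(s)\|^p_{L_p(\Gamma)}ds$. For bounded $\alpha$, Gronwall's lemma therefore gives

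$$x=x_0+K(\alpha x)\ \text{ or }\ x=x_0+K^*(\alpha x)\quad\Longrightarrow\quad\|x\|_q\le C\|x_0\|_q,\quad q\in\{p,\infty\}, \tag{2.1}$$

where $C$ depends on $\alpha$ only through a bound for $\|\alpha\|_\infty$.

Put $k(t)=\tau S(t)\Phi$. Define $k^t$ on $\Sigma$ by $k^t(s)=k(t-s)$ for $s<t$, and $k^t(s)=0$ otherwise. Then $(\Phi,(Lz)(t))_\Omega=\langle k^t,z\rangle$.

We write $f(u)$ for the objective and $g(u)(t)=(\Phi,w(t))_\Omega-c(t)$ for the constraint function. The state of $u^o$ is $w^o$. For a nonnegative measure $l$ on $[0,T]$, the Lagrangian is $\mathcal L(u)=f(u)+\int g(u)\,dl$. Its derivative is $v\mapsto\langle H_u,v\rangle$, where

$$H(t,\xi,w,u,y)=\chi(t,\xi,w,u)+y\,b(t,\xi,w,u)$$

and the trace $y$ of the adjoint state solves

$$y=\tau\Big(S(T-\cdot)\phi_w+\int_\cdot^TS(s-\cdot)\psi_w(s)\,ds\Big)+\int k^t\,dl(t)+K^*(\chi_w+b_wy). \tag{2.2}$$

For $u=u^o$ we denote this function by $y_l$. If $z$ is the linearized state belonging to $v$, then

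$$\mathcal L''(u^o)[v,v]=\int_\Sigma(H_{uu}v^2+2H_{uw}vz+H_{ww}z^2)+\int_Q\psi_{ww}z^2+\int_\Omega\phi_{ww}z(T)^2. \tag{2.3}$$

**Definition:** A feasible control $u^o$ is *regular* if $g(u^o)+g'(u^o)(\bar u-u^o)<0$ on $[0,T]$ for some $\bar u\in U^{ad}$. A *multiplier* is a measure $l\geq0$, concentrated on $\{g(u^o)=0\}$, such that almost everywhere

$$H_u(t,\xi,w^o,u^o,y_l)(v-u^o)\ge0\qquad\text{for all }v\in[u_1,u_2]. \tag{2.4}$$

It satisfies the *second order condition* if, for some $\alpha_0>0$,

$$\mathcal L''(u^o)[v,v]\ge\alpha_0\|v\|_2^2 \tag{2.5}$$

whenever $v\in\mathbb R_+(U^{ad}-u^o)$ and $g(u^o)+g'(u^o)v\le0$.

The following known result applies to the spaces of the next section.

**Theorem A** ([12, Theorems 2, 3 and Lemma 1]) *Let $u^o$ be regular and have a multiplier satisfying the second order condition. Then $u^o$ is a strict local solution of (P). For every sufficiently small $\varepsilon>0$, problem $(P_h^\varepsilon)$ is feasible for small $h$, and its global solutions tend to $u^o$ in $L_2(\Sigma)$.*

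## 3 The finite element approximation

Let $V_h\subset C(\bar\Omega)$ be the Lagrange spaces of degree $r\ge1$ on quasi-uniform triangulations fitting $\Gamma$ exactly, as in SCHATZ, THOMÉE and WAHLBIN [11] and LI [6]. Let $P_h$ be the $L_2$-projector onto $V_h$. The discrete state satisfies $w_h(0)=P_hw_o$ and

$$(w_h',v)_\Omega+(w_h,v)_1=(b(\cdot,w_h,u),v)_\Gamma\qquad\text{for all }v\in V_h.$$

Let $A_h$ be the Galerkin version of $A$, and put $S_h(t)=e^{-tA_h}P_h$. Define $L_h,K_h,k_h,f_h,g_h$ accordingly. We use three facts:

$$1\in V_h,\qquad\|v-P_hv\|_{1,\Omega}\le Ch^r\|v\|_{r+1,\Omega}, \tag{3.1}$$

$$\|S_h(t)v\|_\infty+t\|S_h'(t)v\|_\infty\le C\|v\|_\infty, \tag{3.2}$$

$$\|L_h-L\|_{L_\infty(\Sigma)\to C(\bar Q)}\to0,\qquad S_h(\cdot)v\to S(\cdot)v\ \text{ in }C(\bar Q)\ \text{ for }v\in C(\bar\Omega). \tag{3.3}$$

The first is standard. For the second, see [11] or [6, Theorem 2.1], together with the $L_\infty$-stability of $P_h$.

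The same theorem bounds the parabolic Galerkin projection on $C(\bar Q)$ by $C\ln(2+1/h)$. Subtracting an interpolant gives the error $O(h^\vartheta\ln(2+1/h))$ on bounded subsets of $C([0,T],C^\vartheta(\bar\Omega))$. This proves (3.3), using density and (3.2) for its second part.

The existence of discrete solutions is assumed in [12] when $b$ is nonlinear in $u$. It follows from Lyapunov's convexity theorem, whose use for such purposes goes back to NEUSTADT [9].

**Lemma 1** *Each of $(P_h)$ and $(P_h^\varepsilon)$ has a global solution if it is feasible.*

**Proof:** Let $(v_i)$ be a basis of $V_h$. The state and the accumulated boundary cost solve a finite system of ordinary differential equations. The control enters it only through the vector

$$\int_\Gamma(\chi,\ bv_1,\ bv_2,\dots)\,dS.$$

Surface measure has no atoms, since $n\ge2$. By the Lyapunov–Aumann theorem, this vector fills a compact convex set as $u(t,\cdot)$ ranges between its pointwise bounds. The set depends continuously on $(t,w_h)$.

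A subsequence of any minimizing sequence of trajectories therefore converges uniformly to a solution of the associated differential inclusion. Filippov's measurable selection theorem, applied in the separable space $L_1(\Gamma)$, supplies a control generating the limit. This control is optimal. For these tools see [2, Chapters 7, 8]. $\Box$

Next we need a local form of Pontryagin's principle. We give the usual convexification proof.

**Lemma 2** *Suppose that $\phi=\psi=0$, that $b$ does not depend on $w$, and that $\chi=\chi^0(t,\xi,u)+\chi^1(t,\xi,u)w$. Let $u_h$ be a local solution of $(P_h)$. Then there are $\lambda_0\in\{0,1\}$ and a measure $l_h\ge0$ on $\{g_h(u_h)=0\}$, not both zero, with the following property. Almost everywhere, $u_h(t,\xi)$ is a local minimizer on $[u_1,u_2]$ of*

$$v\mapsto\lambda_0\chi(t,\xi,w_h,v)+y_h\,b(t,\xi,v),\qquad y_h=\lambda_0K_h^*\chi^1(u_h)+\int k_h^t\,dl_h(t). \tag{3.4}$$

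**Proof:** Let $\mathcal U$ be the intersection of $U^{ad}$ with a closed $L_\infty$-ball around $u_h$ in which $u_h$ is optimal. Let $\mathcal C$ be the weak closure in $L_2(\Sigma)^3$ of the triples $(\chi^0(u),\chi^1(u),b(u))$, $u\in\mathcal U$.

Two controls in $\mathcal U$ may be pasted together along any measurable set, and every constant in $[0,1]$ is a weak* limit of indicator functions. Hence $\mathcal C$ is convex.

Regard objective and constraint as functions $\hat f,\hat g$ of $\zeta\in\mathcal C$. Then $\hat f$ is quadratic and $\hat g$ is affine. As $L_h:L_2(\Sigma)\to C([0,T],V_h)$ is compact, they are continuous from the weak topology of $\mathcal C$ to $\mathbb R$ and $C[0,T]$.

Let $\bar\zeta$ belong to $u_h$. By continuity, no $\zeta\in\mathcal C$ satisfies both $\hat f(\zeta)<\hat f(\bar\zeta)$ and $\hat g(\zeta)<0$. By convexity, none satisfies both $\hat f'(\bar\zeta)(\zeta-\bar\zeta)<0$ and $\hat g(\zeta)<0$. Separation in $\mathbb R\times C[0,T]$ yields a nonnegative pair $(\lambda_0,l_h)\ne0$ with

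$$\lambda_0\hat f'(\bar\zeta)(\zeta-\bar\zeta)+\int\hat g(\zeta)\,dl_h\ge0\qquad\text{on }\mathcal C.$$

The choice $\zeta=\bar\zeta$ gives the support condition. The inequality then says that $u_h$ minimizes the integral of the function (3.4) over $\mathcal U$. Since $\mathcal U$ is defined by pointwise bounds, the assertion follows. $\Box$

Both examples rest on a Galerkin error of known sign. The first eigenvalue of $A$ is $1$. Let $\mu=1+\gamma>1$ be the second, and let $\omega$ be an associated eigenfunction with $\|\omega\|_{0,\Omega}=1$. Put

$$E_h(t)=e^{-\mu t}\omega-S_h(t)\omega,\qquad D_h(t)=(E_h(t),\omega)_\Omega .$$

**Lemma 3** *For small $h$ the following statements hold.*

*(i) Uniformly for $t$ in compact subsets of $(0,\infty)$,*

$$C^{-1}h^{2r}\le D_h(t)\le Ch^{2r},\qquad D_h'(t)\le(1/t-\mu)D_h(t).$$

*(ii) $\|E_h(t)\|_{1,\Omega}\le Ch^r$ on $[0,T]$. If $T\ge2$, the same bound holds for $E_h'$ and $E_h''$ on $[1,T]$, and $E_h'\to0$ uniformly on $[1,T]\times\bar\Omega$.*

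*(iii) If $z\in C_0^\infty(\Sigma)$, then $\big|\int_0^T(z(s),E_h(T-s))_\Gamma\,ds\big|\le C(z)h^{2r}$.*

**Proof:** (i) Let $\nu$ be the spectral measure of $A_h$ associated with $P_h\omega$. Its mass is $1-\nu_0$, where $\nu_0=\|\omega-P_h\omega\|^2_{0,\Omega}$. Since $1\in V_h$ and $\omega\perp1$, the min–max principle shows that $\nu$ is concentrated on $[\mu,\infty)$. Thus

$$e^{\mu t}D_h(t)=\nu_0+\int\big(1-e^{-(s-\mu)t}\big)\,d\nu(s).$$

This function is nonnegative and concave on $[0,\infty)$. Its derivative is therefore at most its value divided by $t$, which is the second inequality.

The Ritz projection of $\omega$ is $\mu A_h^{-1}P_h\omega$, so

$$\min_{v\in V_h}\|\omega-v\|_{1,\Omega}^2=\mu\Big(\nu_0+\int(1-\mu/s)\,d\nu(s)\Big).$$

Both integrands are comparable to $\min\{1,s-\mu\}$. Hence $D_h(t)$ is comparable to this minimum. The minimum is at most $Ch^{2r}$ by (3.1). It is at least $C^{-1}h^{2r}$ by LIN, XIE and XU [7, Theorem 2.1], because the equation $-\Delta\omega=\gamma\omega$ prevents $\omega$ from being a polynomial on an open set.

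(ii) Write $E_h=e^{-\mu t}(\omega-P_h\omega)+(e^{-\mu t}-e^{-tA_h})P_h\omega$. The first term is covered by (3.1). In the stated ranges of $t$, the squared $H^1$-norm of the $j$-th derivative of the second term is

$$\int s\,(s^je^{-st}-\mu^je^{-\mu t})^2d\nu\le C\int(s-\mu)\,d\nu=C\big(\|\omega-P_h\omega\|^2_{1,\Omega}-\mu\nu_0\big)\le Ch^{2r}.$$

Moreover, $E_h\to0$ uniformly by (3.3), and $E_h''$ is uniformly bounded for $t\ge1$ by (3.2). Taylor's formula gives $E_h'\to0$ uniformly there.

(iii) The function $Z=Lz$ is smooth on $\bar Q$. With $E(s)=E_h(T-s)$, the integral equals

$$\int_0^T\big[(Z',E)_\Omega+(Z,E)_1\big]ds.$$

This expression vanishes when $Z$ is replaced by $P_hZ$. Indeed, $(E',v)_\Omega=(E,v)_1$ for $v\in V_h$, while $Z(0)=0$ and $E(T)\perp V_h$. We may therefore replace $Z$ by $Z-P_hZ$ and apply (3.1) and (ii). $\Box$

In both examples $\phi=\psi=0$, $b$ does not depend on $w$, and

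$$\Phi=1+\kappa\omega,\qquad\kappa=\frac1{8\|\omega\|_\infty},\qquad w_o=-m\omega,\qquad c(t)=-m\kappa e^{-\mu t}+d(t). \tag{3.5}$$

The number $m>0$ and the function $d$ will be specified. Then $k(t)=e^{-t}(1+\kappa e^{-\gamma t}\omega)>0$, and $k_h=k-\kappa\tau E_h\to k$ uniformly. Furthermore,

$$g(u)(t)=\langle k^t,b(u)\rangle-d(t),\qquad g_h(u)(t)=m\kappa D_h(t)+\langle k_h^t,b(u)\rangle-d(t). \tag{3.6}$$

## 4 An example with a segment of multipliers

Take $T=1/4$, $m=1$, $d(t)=N(T-t)$, and

$$0\le u\le1,\qquad\beta(u)=u+u^2-2u^3,\qquad b=-\beta(u),\qquad\chi=\beta(u)-u^3. \tag{4.1}$$

The function $\beta$ vanishes at $0$ and $1$ and is positive in between. Its only critical point in $[0,1]$ is $u_*=(1+\sqrt7)/6>3/5$, and $\beta(u_*)<3/5$. Since $\frac78e^{-1/4}\le k\le\frac98$, we have for small $h$

$$2/3<k_h<7/6. \tag{4.2}$$

To choose $N$, note that $\int s\,d\nu=\|P_h\omega\|_{1,\Omega}^2\le2\mu$ for small $h$. Hence

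$$|D_h'|\le3\mu,\qquad\|S_h'(t)\omega\|_{0,\Omega}^2\le2\mu/t,\qquad\|S_h'(t)\omega\|_{1,\Omega}^2\le2\mu/t^2.$$

The multiplicative trace inequality gives $\|k_h'(t)\|_{L_2(\Gamma)}\le Ct^{-3/4}$, which is integrable. Thus the functions $g_h(u)+d$ and $g(u)+d$, $u\in U^{ad}$, have a common Lipschitz constant in $t$, depending only on $\Omega$ and $\omega$.

We fix $N$ larger than this constant. Then $g(u)$ and $g_h(u)$ are strictly increasing, and only the constraint at $t=T$ matters. Put

$$e_h=\kappa D_h(T),$$

which has the exact order $h^{2r}$ by Lemma 3. By *step functions* we mean the admissible controls that are constant on the cells $\Sigma_j$ of a finite measurable partition of $\Sigma$.

**Theorem 1** *For this problem the following holds.*

*(a) The control $u^o=0$ is regular. Its multipliers are $\lambda\delta_T$ with $0\le\lambda\le\lambda^*=1/\max k$. For each $\lambda<\lambda^*$, (2.5) holds for all $v\in L_2(\Sigma)$.*

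*(b) Let $h$ be small. Let $U_h^{ad}$ be either $U^{ad}$ or the set of step functions on a partition with all $|\Sigma_j|\le e_h$. Then $(P_h)$ has exactly one local solution, and it exceeds $3/5$ almost everywhere.*

*(c) Let $h$ be small, and use step functions on a partition with all $|\Sigma_j|\ge4e_h$. Then $(P_h)$ has a strict local solution with $\|u_h\|_1\le\frac32e_h$ and $\|u_h\|_\infty\le\frac32e_h/\min_j|\Sigma_j|$.*

**Proof:** Here $H=(1-y)\beta(u)-u^3$.

(a) Regularity holds with $\bar u=1$. The only contact point is $T$, so $l=\lambda\delta_T$ and $y_l=\lambda k^T$. At $u=0$ we have $H_u=1-y_l$ and $H_{uu}=2(1-y_l)$. The assertions follow from (2.3) and (2.4).

(b) The derivative $H_u=(1-y)(1+2u-6u^2)-3u^2$ equals $1-y$ at $u=0$ and $3(y-2)$ at $u=1$. There are three cases.

- If $y<1$, it has exactly one zero in $(0,1)$. At this zero, $H_{uu}<0$ and $\beta'>0$.
- If $1\le y\le2$, then $H_u=-(y-1)(1-u)(1+3u)-3(2-y)u^2<0$ on $(0,1)$.
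- If $y>2$, it has exactly one zero $U(y)$ in $(0,1)$, and $U(y)>u_*$.

Put $U(y)=1$ for $1<y\le2$. For every $y>1$, the point $U(y)$ is the only point of $[0,1]$ satisfying the first order condition. It is therefore the unique global minimizer of $H$.

Let $\bar k$ be $k_h^T$ or, for step functions, its cellwise mean. Problem $(P_h)$ reads

$$\int_\Sigma(\beta(u)-u^3)=\min!,\qquad\langle\bar k,\beta(u)\rangle\ge e_h,\qquad u\in U_h^{ad}.$$

For small $h$, the constant $u_*$ is strictly feasible. A global solution exists by Lemma 1 or, for step functions, by compactness.

Let $u$ be any local solution. Lemma 2, or the Fritz John theorem for step functions, gives multipliers $(\lambda_0,\lambda)\ne0$. If $\lambda_0=0$, then $u\equiv u_*$, which contradicts complementarity. Hence $\lambda_0=1$ and $y=\lambda\bar k$.

Suppose that $y\le2$ almost everywhere. If $U_h^{ad}=U^{ad}$, Lemma 2 forces $u\in\{0,1\}$ almost everywhere. Then $\beta(u)=0$, which is infeasible.

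For step functions, every cell with a value in $(0,1)$ has $H_u=0$, $H_{uu}<0$ and $\beta'>0$. If there were two such cells, we could vary their values along a regular curve that keeps $\langle\bar k,\beta(u)\rangle$ fixed. Along this curve the objective differs from $\int_\Sigma H$ by a constant. Its first derivative would vanish and its second would be negative, contrary to local optimality. So there is at most one such cell, and

$$\langle\bar k,\beta(u)\rangle\le\tfrac76\cdot\tfrac35\,e_h<e_h.$$

This is again infeasible.

Consequently $y>2$ on a set of positive measure. By (4.2), $\lambda>12/7$ and $y>8/7$ almost everywhere. Thus $u=U(y)>3/5$, and $u$ is the unique minimizer of the Lagrangian on $U_h^{ad}$. By complementarity it is the unique global solution of $(P_h)$.

(c) Choose a cell $\Sigma_j$ on which $\bar k$ takes its largest value $\bar k_j$. Since $\beta(s)\ge s$ on $[0,1/2]$, the equation $\bar k_j|\Sigma_j|\beta(s)=e_h$ has a solution with

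$$0<s\le\tfrac32e_h/|\Sigma_j|\le3/8.$$

Let $u_h=s$ on $\Sigma_j$ and $u_h=0$ elsewhere. Define $\lambda$ by $\lambda\bar k_j=1-3s^2/\beta'(s)$, a number in $(0,1)$. Then $H_u=0$ on $\Sigma_j$, and $H_u=1-\lambda\bar k>0$ on all other cells.

There are as many active constraints as unknowns. Their gradients are independent and all their multipliers are positive. Hence $u_h$ is a strict local solution. $\Box$

**Remark 1** *Refining the controls can thus destroy the solution. Take linear elements, and step functions on the boundary mesh with time step $\Delta t$. The cells have measure of order $\Delta t\,h^{n-1}$. Case (b) occurs for $n\ge3$ as soon as $h$ and $\Delta t$ are small, and for $n=2$ as soon as $h$ and $\Delta t/h$ are small.*

## 5 An example with a unique multiplier

The first example uses an active control bound and a degenerate multiplier. We now remove both features.

The state will touch its bound tangentially at $T$, and the Galerkin error will move the contact point to some time $T-\sigma$. After that time the value $u=0$ no longer minimizes $H$ locally, so the control jumps to $\pm1$. These jumps act on the earlier controls through the adjoint equation and push the contact point further to the left. We make this feedback so strong that no small $\sigma$ is consistent.

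Let $T=4+3/\gamma$. For $\theta\in C_0^\infty(0,1)$ with $\theta\ge0$ and $\int\theta^2=1$, put $[x,z]=\langle\theta^2x,z\rangle$. Write $\dot k^t(s)=k'(t-s)$ for $s<t$, and define

$$\rho=\frac{[\dot k^T,k^T]}{[k^T,k^T]},\qquad q=\dot k^T-\rho k^T,\qquad z_q=K(\theta^2q).$$

The number $\rho$ is a weighted mean of $k'/k$, and $|k'/k+1|\le\gamma/7$ by (3.5). Therefore

$$|\rho+1|\le\gamma/7. \tag{5.1}$$

**Lemma 4** *The function $\theta$ can be chosen so that $z_q(T,\cdot)\not\equiv0$ on $\Gamma$.*

**Proof:** We first show that $\omega$ is not constant on $\Gamma$. Otherwise $\nabla\omega=0$ on $\Gamma$. Each $v=\partial_j\omega$ then belongs to $H_0^1(\Omega)$, solves $-\Delta v=\gamma v$, and has mean zero by the divergence theorem.

If $v\neq0$, it minimizes the Rayleigh quotient among functions of mean zero, so it also satisfies the Neumann condition. Its extension by zero is then a compactly supported eigenfunction of $\Delta$ in $\mathbb R^n$, which is impossible. Thus $\nabla\omega\equiv0$, a contradiction.

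Now let the support of $\theta$ shrink to the point $1/2$. Then $\rho$ tends to some $\rho_0$. The function $q_0=(k'-\rho_0k)(T-\frac12)$ is a nontrivial linear combination of $1$ and $\tau\omega$, so $q_0\ne0$. In terms of an orthonormal eigenbasis $(\mu_j,\omega_j)$ of $A$,

$$(z_q(T),q_0)_\Gamma\longrightarrow\sum_je^{-\mu_j(T-1/2)}(q_0,\omega_j)_\Gamma^2.$$

The limit is positive, since the traces of the $\omega_j$ span a dense subspace of $L_2(\Gamma)$. $\Box$

Fix such a $\theta$. By continuity of $z_q$, there are $c_1>0$ and $a\in C^\infty(\bar\Sigma)$, supported in $\{t\ge3\}$, with

$$a\,z_q\ge2c_1|a|,\qquad a(T,\cdot)\not\equiv0. \tag{5.2}$$

Choose a smooth $\eta:[0,T]\to[0,1]$ with $\eta=0$ on $[0,1]$ and $\eta=1$ on $[2,T]$. Put $y^o(t)=k(T-t)$ and $w^o(t)=-me^{-\mu t}\omega$. With a second parameter $M>0$, we complete (3.5) by

$$\begin{aligned}
&-1\le u\le1,\qquad d(t)=(T-t)^2,\\
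&b=\theta u+\frac{\eta}{y^o}\,u^2(1-u^2),\\
&\chi=\tfrac12u^2-\theta y^ou-\eta\,(u^2+u^4)+Ma\,(w-w^o)\,u^4.
\end{aligned} \tag{5.3}$$

All data are of class $C^\infty$. The Hamiltonian is

$$H=\tfrac12u^2+\theta(y-y^o)u\qquad\text{where }\eta=0, \tag{5.4}$$

$$H=\Big(\tfrac12-\eta+\eta\frac y{y^o}\Big)u^2-\eta\Big(1+\frac y{y^o}-Ma(w-w^o)\Big)u^4\qquad\text{where }\eta>0. \tag{5.5}$$

**Theorem 2** *Consider the problem given by (3.5) and (5.3).*

*(a) For all $m,M>0$, the control $u^o=0$ is regular. Its only multiplier is $\delta_T$, and $\mathcal L''(u^o)[v,v]=\|v\|_2^2$ for all $v$.*

*(b) Let a family $(V_h)$ as in Section 3 be given, and let $U_h^{ad}=U^{ad}$. If $m$ and $M$ are sufficiently large, there are $R,h_0>0$ such that, for every $h<h_0$, problem $(P_h)$ has no local solution with $\|u_h-u^o\|_1\le R$.*

**Proof:** (a) The state of $u^o$ is $w^o$, and $g(u^o)=-(T-t)^2$. Regularity holds with $\bar u=-1$, because $k>0$.

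Any multiplier has the form $\lambda\delta_T$, with $y_l=\lambda y^o$. The bounds are inactive, so (2.4) means $\theta(\lambda-1)y^o=0$, that is, $\lambda=1$. At $(w^o,0,y^o)$ we have $H_{uu}=1$ and $H_{uw}=H_{ww}=0$.

(b) Suppose that local solutions $u_h$ with $\|u_h\|_1\to0$ exist along a sequence $h\to0$. All statements below refer to sufficiently small $h$ in this sequence. The constants $C,C_1,c_0,c_1,c_2$ do not depend on $m$, $M$ or the sequence.

*Step 1: The form of $u_h$.* The functions $b(u_h)$ and $u_h^4$ are bounded and tend to zero in $L_p$. By (3.3),

$$w_h\to w^o,\qquad x_h:=MK_h^*(au_h^4)\to0,\qquad g_h(u_h)\to-(T-t)^2,$$

all uniformly. In particular, all contact points tend to $T$.

Apply Lemma 2, and let $\lambda_h$ be the mass of $l_h$. If $\lambda_0=0$, then $y_h>0$ on $\Sigma'=(0,1)\times\Gamma$. This forces $u_h=-1$ wherever $\theta>0$, contrary to $\|u_h\|_1\to0$. Hence $\lambda_0=1$ and

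$$y_h=x_h+\int k_h^t\,dl_h(t).$$

Where $\eta=0$, formula (5.4) shows that $u_h$ is the projection of $-\theta(y_h-y^o)$ onto $[-1,1]$. Uniformly on $\Sigma'$ we have $y_h=\lambda_h(y^o+o(1))+o(1)$. Since $\|u_h\|_1\to0$, it follows that $\lambda_h\to1$. Thus $y_h\to y^o$ uniformly on $\Sigma'$, and the projection is inactive.

Where $\eta>0$, we use $y_h\ge x_h$. It shows that (5.5) is a strictly concave function of $u^2$. Hence $u_h^2\in\{0,1\}$ and $b(u_h)=0$ there. Altogether,

$$b(u_h)=-\theta^2(y_h-y^o)\qquad\text{on }\Sigma. \tag{5.6}$$

*Step 2: The contact point.* By (3.6) and (5.6),

$$G_h(t):=g_h(u_h)(t)+(T-t)^2=m\kappa D_h(t)-[k_h^t,\,y_h-y^o].$$

Lemma 3(ii) gives $G_h''\to0$ uniformly on $[T-1,T]$. Thus $g_h(u_h)$ is strictly concave there. As $\lambda_h>0$, the contact set consists of exactly one point $t_h=T-\sigma$, where $0\le\sigma=\sigma_h\to0$. Since $g_h(u_h)$ attains its maximum at $t_h$,

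$$y_h=x_h+\lambda_hk_h^{t_h},\qquad G_h(t_h)=\sigma^2,\qquad G_h'(t_h)\ge-2\sigma. \tag{5.7}$$

For $t>t_h$ we have $y_h=x_h$, so the coefficient of $u^2$ in (5.5) is $-\frac12+o(1)$. Zero is then not a local minimizer, and $u_h^2=1$. By (5.2),

$$\langle|a|,u_h^4\rangle\ge c_2\sigma,\qquad c_2=\tfrac12\int_\Gamma|a(T,\xi)|\,dS>0. \tag{5.8}$$

*Step 3: Elimination of $\lambda_h$.* Define

$$\rho_h=\frac{[\dot k_h^{t_h},k_h^{t_h}]}{[k_h^{t_h},k_h^{t_h}]},\qquad q_h=\dot k_h^{t_h}-\rho_hk_h^{t_h}.$$

By Lemma 3(ii) and (3.3), $\rho_h\to\rho$, $q_h\to q$ uniformly on $\Sigma'$, and

$$\|k_h^{t_h}-k^T\|_{L_2(\Sigma')}+\|q_h-q\|_{L_2(\Sigma')}\le C(\sigma+h^r). \tag{5.9}$$

Since $[q_h,k_h^{t_h}]=0$, relation (5.7) yields

$$-3\sigma\le G_h'(t_h)-\rho_hG_h(t_h)=m\kappa(D_h'-\rho_hD_h)(t_h)-[q_h,x_h]-[q_h,k_h^{t_h}-k^T]. \tag{5.10}$$

*Step 4: The three terms on the right.* From $t_h\ge3/\gamma$ and (5.1) we obtain

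$$1/t_h-\mu-\rho_h\le\gamma/3-6\gamma/7+o(1)\le-\gamma/2.$$

By Lemma 3(i), the first term is at most $-mc_0h^{2r}$, with $c_0>0$.

By (3.3), $K_h(\theta^2q_h)\to z_q$ uniformly. Hence (5.2) and (5.8) give

$$[q_h,x_h]=M\langle K_h(\theta^2q_h),\,au_h^4\rangle\ge Mc_1\langle|a|,u_h^4\rangle\ge Mc_1c_2\,\sigma.$$

Finally, split

$$[q_h,k_h^{t_h}-k^T]=[q_h-q,\,k_h^{t_h}-k^T]+[q,\,k_h^{t_h}-k_h^T]+[q,\,k_h^T-k^T].$$

In modulus, the first summand is at most $C(\sigma+h^r)^2$ by (5.9). The second is at most $C\sigma$ by Lemma 3(ii). The third is at most $Ch^{2r}$ by Lemma 3(iii) with $z=\theta^2q$. Their sum is therefore bounded by $C_1(\sigma+h^{2r})$.

Inserting these estimates into (5.10), we find

$$(mc_0-C_1)\,h^{2r}+(Mc_1c_2-C_1-3)\,\sigma\le0.$$

This is impossible if $mc_0>C_1$ and $Mc_1c_2\ge C_1+3$. $\Box$

**Corollary 1** *Consider the problem of Theorem 1 or of Theorem 2(b), with $U_h^{ad}=U^{ad}$, and fix a sufficiently small $\varepsilon>0$. For small $h$, problem $(P_h^\varepsilon)$ has global solutions. They tend to $u^o$ in every $L_q$ with $q<\infty$, but all of them satisfy*

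$$\|u_h-u^o\|_\infty=\varepsilon.$$

**Proof:** Existence and convergence follow from Theorem A and Lemma 1. A solution with $\|u_h-u^o\|_\infty<\varepsilon$ would be a local solution of $(P_h)$. This is excluded if $\varepsilon\le3/5$ in the first example, and if $\varepsilon\le R/|\Sigma|$ in the second. $\Box$

**Remark 2** *The theorems exclude local minimizers. They do not exclude other stationary points. In both examples, $u^o$ minimizes $H$ only locally in the control variable. Its optimality is meant in the $L_\infty$-sense, which is what Theorem A provides.*

## 6 Discussion of the assumptions needed for uniform convergence

We call the state constraint *terminal* if $g(u)$ and $g_h(u)$ are strictly increasing in $t$ for all $u\in U^{ad}$ and all small $h$. Consider the following assumptions on $u^o$.

**(I)** Every multiplier $l$ satisfies $\operatorname{ess\,inf}_\Sigma H_{uu}(t,\xi,w^o,u^o,y_l)>0$.

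**(II)** No multiplier has an atom at $T$, or the constraint is terminal.

Imposing a condition on all multipliers follows the idea of [10]. Atoms in $(0,T)$ are allowed.

**Remark 3** *A multiplier satisfying the second order condition satisfies the inequality in (I). Under the hypotheses of Theorem A, (I) is therefore automatic if the multiplier is unique or $b$ is affine in $u$.*

To see this, suppose that $H_{uu}\le\alpha_0/2$ on a set of positive measure. There are a number $s\ne0$ and subsets $E$ of arbitrarily small positive measure with $u^o+s1_E\in U^{ad}$. The operator $g'(u^o):L_2\to C[0,T]$ is compact, so $g'(u^o)1_E=o(|E|^{1/2})$. Hence

$$v=(1-\lambda)s1_E+\lambda(\bar u-u^o)$$

is allowed in (2.5) for a suitable $\lambda=o(|E|^{1/2})$. By compactness, the terms of (2.3) containing $z$ are $o(|E|)$. Thus $\mathcal L''(u^o)[v,v]\le(\alpha_0/2+o(1))\|v\|_2^2$, a contradiction.

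To treat possible jumps of the adjoint state, write

$$y_l(t,\xi)=\tilde y_l(t,\xi)+\Phi(\xi)\,l((t,T]).$$

The function $\tilde y_l$ is continuous on $\bar\Sigma$. Indeed, the measure term in (2.2) contributes

$$\int_{[0,T]}\big[k((s-t)^+,\xi)-\Phi(\xi)\big]\,dl(s) \tag{6.1}$$

to it, and this integrand is continuous. We define $\tilde y_h$ in the same way from the discrete adjoint $y_h$ of a pair $(u_h,l_h)$.

**Lemma 5** *Let $u_h\in U^{ad}$ tend to $u^o$ in $L_2$, and let $u\in U^{ad}$. Then*

$$w_h\to w^o,\qquad g_h(u_h)\to g(u^o),\qquad g_h'(u_h)(u-u_h)\to g'(u^o)(u-u^o)$$

*uniformly, and $f_h'(u_h)(u-u_h)$ is bounded. If also $l_h\to l$ weakly\*, then $y_h\to y_l$ in $L_p$ and $\tilde y_h\to\tilde y_l$ uniformly. The same two limits hold for $y_{l_h}$ and $\tilde y_{l_h}$.*

**Proof:** For a uniformly bounded function $\alpha_h$, the difference $x=\tau(w_h-w^o)$ satisfies

$$x=\tau(S_h-S)w_o+(K_h-K)b(w_h,u_h)+K\big(b(w^o,u_h)-b(w^o,u^o)\big)+K(\alpha_hx).$$

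The first three terms tend to zero uniformly, by (3.3) and the convergence $u_h\to u^o$ in $L_p$. So does $x$, by (2.1). The fluxes then converge in $L_p$, and (3.3) gives $w_h\to w^o$ on $\bar Q$.

In the linearized and adjoint equations, write $K_h=K+(K_h-K)$. The second part can be absorbed in (2.1), so their solutions are uniformly bounded. The preceding argument then proves uniform convergence of the linearized states.

For the adjoint, the terms containing $\phi_w$ and $\psi_w$ converge uniformly by (3.2) and (3.3). The discrete version of (6.1) also converges uniformly. Further, $l_h((t,T])\to l((t,T])$ boundedly for all but countably many $t$. Hence $y_h\to y_l$ in $L_p$ by (2.1).

As $K^*$ maps $L_p$ continuously into $C(\bar\Sigma)$, we obtain $\tilde y_h\to\tilde y_l$ uniformly. The last assertion is the same argument without discretization errors. $\Box$

**Theorem 3** *Let $u^o\in C(\bar\Sigma)$ satisfy the hypotheses of Theorem A together with (I) and (II), and let $U_h^{ad}=U^{ad}$. For every sufficiently small $\varepsilon>0$, the global solutions of $(P_h^\varepsilon)$ exist for small $h$ and satisfy*

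$$\|u_h-u^o\|_\infty\to0.$$

*In particular, they are local solutions of $(P_h)$ for small $h$.*

**Proof:** *Step 1: Choice of $\varepsilon$.* The set of multipliers is bounded by regularity and weakly\* closed by Lemma 5. Let $\mathcal Y$ be the set of all triples

$$\big(t,\ \xi,\ \tilde y_l(t,\xi)+\Phi(\xi)\ell\big),\qquad l((t,T])\le\ell\le l([t,T]), \tag{6.2}$$

where $(t,\xi)\in\bar\Sigma$ and $l$ is a multiplier. For a terminal constraint, we admit only $\ell=l(\{T\})$. These restrictions on $\ell$ are preserved when $t$ and $\ell$ converge and $l$ converges weakly\*. Hence $\mathcal Y$ is compact.

The third entry in (6.2) is a convex combination of the one-sided limits in time of $y_l$ at $(t,\xi)$. For $0<t<T$ this is clear. At $t=0$, regularity gives $g(u^o)(0)<0$, so $l(\{0\})=0$. At $t=T$ it follows from (II).

The data and $u^o$ are continuous, and $H$ is affine in $y$. Therefore (2.4) and the inequality $H_{uu}>0$ hold at every point of $\mathcal Y$. Choose $\varepsilon$ so small that Theorem A applies and

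$$H_{uu}(t,\xi,w^o,v,y)>0\qquad\text{for }(t,\xi,y)\in\mathcal Y,\quad|v-u^o(t,\xi)|\le\varepsilon. \tag{6.3}$$

*Step 2: Discrete multipliers.* By Theorem A and Lemma 1, solutions $u_h$ exist and tend to $u^o$ in $L_2$. Take $\tilde u=u^o+s(\bar u-u^o)$, with $s\in(0,1]$ so small that $\tilde u$ satisfies (1.4). By Lemma 5, there is $c_3>0$ such that, for small $h$,

$$g_h(u_h)+g_h'(u_h)(\tilde u-u_h)\le-c_3.$$

Thus $(P_h^\varepsilon)$ has a multiplier $l_h$ at $u_h$. Testing its variational inequality with $\tilde u$ gives

$$c_3\,l_h([0,T])\le f_h'(u_h)(\tilde u-u_h)\le C.$$

By Lemma 5, complementarity and the variational inequality pass to the limit. Every weak\* limit of $(l_h)$ is therefore a multiplier of $u^o$.

*Step 3: Uniform convergence.* Suppose that $\|u_h-u^o\|_\infty>\varepsilon_1>0$ along a sequence $h\to0$. Choose points $(t_h,\xi_h)\in\Sigma$ at which $|u_h-u^o|>\varepsilon_1$, the bounds on $u_h$ hold, and

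$$H_u(t_h,\xi_h,w_h,u_h,y_h)(u^o-u_h)\ge0.$$

Pass to a subsequence along which $l_h$, these points, and the values of $u_h$ and $y_h$ there converge. Denote the limits by $l$, $(t,\xi)$, $v$ and $y$. By Lemma 5, $(t,\xi,y)\in\mathcal Y$. Moreover, $\varepsilon_1\le|v-u^o(t,\xi)|\le\varepsilon$, and

$$H_u(t,\xi,w^o,v,y)(u^o-v)\ge0,\qquad H_u(t,\xi,w^o,u^o,y)(v-u^o)\ge0.$$

Adding these inequalities contradicts (6.3). $\Box$

Neither assumption can be omitted. The example of Section 4 satisfies (II), and (I) fails only for the single multiplier $\lambda^*\delta_T$, for which $H_{uu}\ge0$ still holds. The example of Section 5 satisfies (I) with $H_{uu}\equiv1$ and violates (II). In both cases the local solutions of $(P_h)$ fail to approach $u^o$ even in $L_1$.
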